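\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\word}{\operatorname{word}}
\newcommand{\one}{\mathbf{1}}

\title{Identity Without Size: A Sharp Depth Threshold for\\ Graph Neural Networks on Randomly Lettered Dicyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) can decide whether the two cycles of a dicyclic graph have the same length, but on unlabeled graphs with $N$ nodes this identity effect requires about $N/4$ layers or more. We determine the depth required when each node carries a random letter from an alphabet of size $q$. For a GNN with $L$ layers and global pooling, the answer depends only on $\lambda=(1-1/q)N^2q^{-2L}$. We show that (i) the best worst-case error jumps from $0$ to $1/2$ at $\lambda=2\log_2N$, within a window of order $\sqrt{\log N}$; and (ii) even a rough estimate of the cycle lengths becomes impossible as soon as $\lambda\to\infty$. With one random bit per node, the critical depth is $\log_2N-\frac12\log_2\log_2N-1$. Between the two thresholds, a GNN can detect that a single node was moved from one of two equal cycles to the other, while no GNN of that depth can tell nearly equal cycles from very unequal ones. Identity is thus decidable strictly beyond the threshold for reconstructing a random string from its substrings.
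\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Neural Networks (GNNs) compute by passing messages along edges. After $L$ layers, they know no more about a graph than $L$ rounds of the Weisfeiler--Lehman (1--WL) test do \cite{morris,xu}. A popular way to strengthen them is to attach random features to the nodes \cite{abboud,sato}. When the features are rich enough to act as unique identifiers, GNNs become universal on graphs of a fixed size \cite{abboud}, subject to tradeoffs between depth and width \cite{loukas}. Nerem et al.\ \cite{nerem} recently studied features drawn from a finite palette. Using gadget constructions, they showed that each additional color makes new pairs of graphs distinguishable.

A second way of probing a neural network is to ask it for an \emph{identity effect}, that is, to recognize objects made of two equal parts \cite{blt}. D'Inverno, Brugiapaglia and Ravanelli \cite{dbr} brought this test to GNNs with two case studies. One concerns words, whose letters are node features. The other concerns unlabeled \emph{dicyclic graphs} $[m,n]$, in which an edge joins an $m$-cycle to an $n$-cycle. They proved that some GNN decides whether $m=n$, and their experiments use as many layers as the longest cycle has nodes. Depth linear in $N=m+n$ is indeed unavoidable there (Remark~\ref{rem:both}). Putting the letters of the first case study on the graphs of the second leads to our question: \emph{if random letters are written on a dicyclic graph, how many layers does a GNN need to tell whether its cycles are equally long?}

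Earlier work suggests an upper bound. Strings of $O(\log N)$ random letters can serve as identifiers, an idea also used in \cite{nerem}. More precisely, a GNN with $L$ layers and global pooling sees the multiset of words of length $2L+1$ along the cycles. Recovering a random string from such data is a classical problem \cite{dfs,amrw,mbt}, which has been extended to several strings \cite{levick} and to graphs \cite{mr}. Its threshold lies where the expected number of long repeated words is of order one \cite{dfs,amrw}. For an alphabet of size $q$, this number is asymptotically
\begin{equation}\label{eq:lambda}
\lambda=(1-1/q)\,N^2q^{-2L}
\end{equation}
in our setting. Past that threshold there are many reconstructions, and Arratia et al.\ \cite{abcs} studied their number. These results do not say which properties of the graph remain decidable. We find that identity does, up to a second and much sharper threshold. We prove the following.
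\begin{itemize}
\item[(i)] If $\lambda\to\infty$, GNNs are \emph{unable} to estimate the cycle lengths, even roughly (Theorem~\ref{th:size}).
\item[(ii)] They are nevertheless \emph{able} to decide whether $m=n$, with vanishing error on every dicyclic graph with $N$ nodes, as long as $\lambda\le(2-\varepsilon)\log_2N$ (Theorem~\ref{th:can}). The constant $2$ is optimal at any width (Theorem~\ref{th:cannot}).
\item[(iii)] Uniformly in $q$ and $L$, the best advantage of a GNN in telling $[\frac N2,\frac N2]$ from $[\frac N2+1,\frac N2-1]$ is
\[
\Prob\big(\Poi(\lambda/2)\le\log_2N\big)+o(1).
\]
For the relaxed property $|m-n|\le N^\theta$ with $0<\theta<1$, the threshold moves to $\lambda=2(1-\theta)\log_2N$ (Corollary~\ref{cor:threshold}). As in tolerant property testing \cite{prr}, the relaxed question is the harder one.
\end{itemize}

Here is the intuition. Two cycles of similar length share about $\lambda/2$ repeated words. Each one doubles the number of plausible ways to distribute the pieces of the graph between the cycles, so the network is left with about $2^{\lambda/2}$ candidates for $m$. A few scattered candidates suffice to ruin any estimate. The particular value $N/2$, however, appears by accident only when there are about $N$ candidates. The same counting governs the phase transition of random number partitioning \cite{mertens,bcp}.

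In \S\ref{sec:notation} we fix notation and collect tools. The results are proved in \S\ref{sec:theory}, and \S\ref{sec:conclusions} discusses their scope.

\section{Notation and background}\label{sec:notation}

\subsection{Lettered dicyclic graphs}
We consider the graphs $[m,n]$ with $m,n\ge3$ and $m+n=N$, where $N$ is even. We call the two cycles \emph{rings}, the edge between them the \emph{bridge}, and its endpoints the \emph{hubs}. Hub $a$ lies on the $m$-ring and hub $b$ on the $n$-ring. Each node receives an independent uniform letter from $\{1,\dots,q\}$, where $q\ge2$. Distances are measured along the rings, and points on different rings are infinitely far apart.

\subsection{GNNs and the Weisfeiler--Lehman histogram}
The state $h_v^{(0)}$ is the one-hot encoding of the letter of $v$. For $0\le t<L$, where $L\ge 1$, we set
\[
h_v^{(t+1)}=\operatorname{ReLU}\Big(W^{(t+1)}_{\rm upd}h_v^{(t)}+W^{(t+1)}_{\rm agg}\sum_{u\sim v}h_u^{(t)}+\mathbf b^{(t+1)}\Big).
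\]
In the \emph{Gconv-glob} model of \cite{dbr}, a multilayer perceptron followed by a sigmoid turns $\sum_vh_v^{(L)}$ into a rating.

Run $L$ rounds of the 1--WL test with the letters as initial colors. The final color of $v$ carries the same information as the lettered tree of nonbacktracking walks of length at most $L$ from $v$ (see, e.g., \cite{kv}). The \emph{histogram} $H$ is the multiset of these trees. We need the following form of the results of \cite{morris,xu}.

\begin{lemma}[GNNs compute the functions of the histogram]\label{lem:gnn}
Fix $N,q,L$. If a message-passing GNN has $L$ layers and a readout depending only on the multiset of final states, then its rating is a function of $H$. Conversely, every function of $H$ with values in $(0,1)$ is the rating of a Gconv-glob network with $L$ layers.
\end{lemma}
\begin{proof}
By induction, states are functions of colors, which gives the first claim. For the converse, note that one ReLU layer can send any finitely many distinct vectors to linearly independent ones. Indeed, choose a linear form $f$ taking distinct values $x_1<x_2<\cdots$ on them, and $x_0<x_1$. The units $\operatorname{ReLU}(f-x_{j-1})$ produce an invertible triangular matrix.

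If distinct colors have linearly independent states at layer $t$, then $(h_v^{(t)},\sum_{u\sim v}h_u^{(t)})$ is an injective function of the next color. Hence independence can be maintained up to layer $L$, and the pooled vector determines $H$. One more ReLU layer and a linear layer produce any prescribed logits.
\end{proof}

We write $P_m$ for the law of $H$ on $[m,N-m]$. For any family of laws indexed by $m$, a set in the subscript denotes the uniform mixture, as in $P_S=|S|^{-1}\sum_{m\in S}P_m$.

\subsection{The identity task}\label{subsec:task}
Fix $\delta>0$ and let $w$ be an even integer with $0\le w\le N^{1-\delta}$. The optimal error for identity with tolerance $w$ is
\[
\err_w=\inf_g\ \max_{3\le m\le N-3}\ \E_{P_m}\big|g(H)-\one\{|m-n|\le w\}\big|,
\]
where $g$ ranges over Gconv-glob networks with $L$ layers. This is the probability of misclassification when the rating is read as the probability of answering yes. The task of \cite{dbr} is $w=0$, and a constant rating has error $1/2$. With $\lambda$ as in \eqref{eq:lambda}, put
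\[
S=\{m:|2m-N|\le w\},\quad \sigma=|S|=w+1,\quad \tau=\log_2(N/\sigma),\quad p=\Prob\big(\Poi(\lambda/2)>\tau\big).
\]
All limits are as $N\to\infty$, uniformly in $q,L,w,m$ within the stated ranges. By Stirling's formula, a Poisson variable of any mean equals $j\ge1$ with probability at most $j^{-1/2}$. Since $\tau\ge\delta\log_2N-1$,
\begin{equation}\label{eq:smooth}
\text{changing $\tau$ by $O(\ln\ln N)$ changes $p$ by $o(1)$.}
\end{equation}

Most of the work takes place in the range
\begin{equation}\label{eq:range}
L\le\lceil2\log_2N\rceil,\qquad \lambda\le e^{3\sqrt{\ln N}}.
\end{equation}
Other parameters are handled by monotonicity. A histogram for $(q,L)$ can be obtained from one for $(q,L+1)$ by truncating trees, and from one for $(2q,L)$ by reducing letters modulo $q$. Thus increasing $L$ or doubling $q$ cannot decrease the total variation distance between mixtures of the $P_m$.

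If $\lambda>e^{3\sqrt{\ln N}}$, these operations lead to parameters that satisfy \eqref{eq:range} and $\lambda\ge e^{\sqrt{\ln N}}$. When $q\le e^{\sqrt{\ln N}}$, we increase $L$ one step at a time. Otherwise $L<\sqrt{\ln N}$, and we double $q$ repeatedly. In both cases a step divides $\lambda$ by a factor between $2$ and $e^{2\sqrt{\ln N}}$, and $\lambda>1$ forces $L\le\log_2N$. At the other extreme, $L\ge\lceil2\log_2N\rceil$ implies $\lambda\le N^{-2}$ and $p=o(1)$.

\subsection{Two probabilistic tools}

\begin{theorem}[Poisson process approximation, see {\cite[Theorem 2]{agg}}]\label{th:agg}
Let $(X_i)$ be a finite family of indicators. Suppose each $i$ has a set $B_i\ni i$ such that $X_i$ is independent of $(X_j)_{j\notin B_i}$. Then the total variation distance between $(X_i)$ and independent Poisson variables with the same means is at most
\[
4\sum_i\sum_{j\in B_i}\E X_i\,\E X_j+4\sum_i\sum_{j\in B_i\setminus\{i\}}\E X_iX_j .
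\]
\end{theorem}

\begin{lemma}[Random compositions]\label{lem:comp}
Let $\ell$ be uniform among the $k$-tuples of positive integers with sum $M\ge2k$. Suppose that $j$ linear forms and the sum of all coordinates are linearly independent. Then the $j$ forms take any prescribed values at $\ell$ with probability at most $(2k/M)^j$.
\end{lemma}
\begin{proof}
The equations express some $j+1$ coordinates in terms of the others, which are positive and have sum less than $M$. The probability is therefore at most $\binom{M-1}{k-1-j}/\binom{M-1}{k-1}\le(k/(M-k))^j$.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

In \S\ref{subsec:forget} we describe the graphs that share a typical histogram, and in \S\ref{subsec:wiring} we replace the letters by a simpler random model. The impossibility theorems are in \S\ref{subsec:cannot}, and the matching classifier is in \S\ref{subsec:can}.

\subsection{What the histogram forgets}\label{subsec:forget}

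A \emph{dart} $d=(u,v)$ is an oriented ring edge, located at the midpoint of that edge. Its \emph{window} consists of the $2L$ consecutive ring nodes whose middle pair is $u,v$, read in the direction of $d$ and wrapping around if necessary. Their letters form $\word(d)$. A \emph{coincidence} is an unordered pair of distinct darts with the same word. To \emph{switch} the coincidence $\{(u,v),(u',v')\}$ is to replace the edges $uv,u'v'$ by $uv',u'v$.

Suppose that both rings have more than $40L$ nodes. A coincidence is \emph{palindromic} if its windows overlap and have opposite directions, and \emph{proper} otherwise. In the first case the union of the windows spells a palindrome. A \emph{center} is a node or edge midpoint in the middle of a palindrome with at least $2L$ letters.

A \emph{mark} is a coincidence with the following properties:
\begin{itemize}
\item its darts are more than $20L$ away from each other and from the hubs;
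\item the letters just before the two windows differ;
\item read from the start of the windows, the two strings agree in exactly $K<4L$ letters before their first difference, and this common word is lexicographically smaller than its reversal.
\end{itemize}
The two paths of $K$ nodes form the \emph{repeat} of the mark. The lexicographic condition selects one end of the repeat, so a repeat carries only one mark. A lettered dicyclic graph is \emph{typical} if
\begin{itemize}
\item[(T1)] both rings have more than $40L$ nodes, and the hubs, the centers and the $2r$ darts of its $r$ marks are pairwise more than $20L$ apart;
\item[(T2)] every proper coincidence consists of two corresponding windows in the repeat of a mark, read in either direction.
\end{itemize}
In a typical graph all palindromes have fewer than $4L$ letters. Otherwise there would be a proper coincidence whose darts are at most $2L+1$ apart, contrary to (T2).

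The next two lemmas adapt known ideas to undirected rings joined by a bridge. The first follows the description of strings with the same substrings by Ukkonen and Pevzner \cite{ukkonen,pevzner}. Switches that preserve 1--WL colors appear in \cite{stamm}.

\begin{lemma}[Graphs with the same histogram]\label{lem:rewire}
Let $G$ be a lettered copy of $[m,n]$.
\begin{itemize}
\item[(a)] If no coincidence of $G$ joins its two rings, every lettered dicyclic graph with the same histogram has ring lengths $m$ and $n$.
\item[(b)] If $G$ is typical, the lettered dicyclic graphs with the same histogram are, up to isomorphism, the dicyclic graphs obtained by switching a set of marks of $G$. Each of them is typical and has the same marks as $G$.
\end{itemize}
\end{lemma}
\begin{proof}
We identify a dart with the half-edge at its tail, so that darts persist under switching.

The histogram reveals the two hub letters, since the hubs are the roots of degree three. Consider the tree of a node $v$, and a copy of a hub reached along the ring of $v$ at depth less than $L$. One of its children is the other hub. If the children are not leaves, it is the one of degree three. If they are leaves, we know its letter, and deleting any leaf with that letter has the same effect. Deleting these branches recovers the $2L+1$ ring letters centered at $v$, up to reversal.

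Hence, if $G'$ has the same histogram as $G$, there is a bijection between their nodes and half-edges that preserves hubs, letters and the words of darts. In other words, $G'$ arises from $G$ by cutting all ring edges and rejoining the halves. The tail half of a dart $d$ can be joined to the head half of a dart $d'$ only if $\word(d)=\word(d')$. Under the assumption of (a), no new edge joins the two rings. Since $G'$ has exactly two rings, (a) follows.

Now let $G$ be typical. By (T1) and (T2), each dart belongs to at most one coincidence. The rejoining therefore amounts to switching some coincidences. A palindromic switch reverses a path that spells a palindrome, which does not change the lettered graph. Switches inside one repeat leave two paths spelling the same word as before. Up to isomorphism, an even number of them does nothing and an odd number switches the mark.

Conversely, switch any set of marks. A node near a switched edge sees the same letters beyond it as before, and the hubs are far away. So all trees and all words of darts are preserved, and with them the histogram, the coincidences and the centers. Nothing changes within distance $20L$ of a center, so the same coincidences are palindromic. The two paths of a switched repeat exchange their first $L$ nodes and the nodes preceding them, so the mark remains a mark. Finally, the stretches between consecutive hubs, centers and marked edges keep their lengths. A ring without marked edges is unchanged, and a ring with a hub and a marked edge has more than $40L$ nodes. Thus (T1) and (T2) persist whenever the result is dicyclic, and (T2) excludes new marks.
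\end{proof}

For directed strings, Poisson approximation of the repeats is due to Arratia et al.\ \cite{amrw}, whose method we follow.

\begin{lemma}[Marks form a Poisson process]\label{lem:poisson}
Assume \eqref{eq:range} and $m,n\ge\sqrt N$. A randomly lettered $[m,n]$ is typical with probability $1-o(1)$. Its set of marks is within $o(1)$, in total variation, of a collection of $\Poi(\lambda)$ independent uniform pairs of darts.
\end{lemma}
\begin{proof}
By \eqref{eq:range}, $L=N^{o(1)}$ and $q^{-L}\le N^{-1+o(1)}$. For $j\le4$, a family of $N^{j-1+o(1)}$ events of probability at most $q^{-jL}$ thus has total probability $o(1)$. Also, equalities between letters, viewed as the edges of a multigraph, all hold with probability $q^{-x}$, where $x$ is the number of edges in a spanning forest.

\paragraph{Single coincidences and centers.} A given point is a center with probability $q^{-L}$. Two given points within $20L$ are both centers with probability $q^{-2L}$. Indeed, a cycle of equalities would give a periodic point of the product of two distinct reflections, which is a nonzero translation. A given proper coincidence has probability $q^{-2L}$, because its windows are disjoint or are distinct translates. We may therefore exclude:
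\begin{itemize}
\item a center within $20L$ of a hub or of another center;
\item a proper coincidence whose darts are within $100L$ of each other, or which has a dart within $100L$ of a hub ($O(NL)$ choices);
\item any other proper coincidence with a dart within $20L$ of a center ($O(N^2L)$ choices, each of probability $q^{-3L}$).
\end{itemize}

\paragraph{Pairs of coincidences.} Consider coincidences $\{d_1,d_1'\}$ and $\{d_2,d_2'\}$, where $d_1,d_2$ are within $20L$ and their windows avoid those of $d_1',d_2'$. There are $O(N^3L)$ choices. If the windows of $d_1,d_2$ are disjoint, or those of $d_1',d_2'$ are, the probability is $q^{-4L}$.

Otherwise there are only $O(N^2L^2)$ choices. In local integer coordinates, let $\phi_i$ be the isometry carrying the window of $d_i$ to that of $d_i'$. Cycles among the $4L$ equalities correspond to finite orbits of $\phi_2^{-1}\phi_1$ inside the window of $d_1$. A nonzero translation has none, and a reflection has at most $L$. So the probability is at most $q^{-3L}$ unless $\phi_1=\phi_2$. We may therefore exclude all such pairs, except those with overlapping windows and $\phi_1=\phi_2$. The exceptions lie in a single repeated stretch.

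\paragraph{Typicality.} After these exclusions, each proper coincidence extends to a maximal repeated word. This word has fewer than $4L$ letters, as it cannot contain two disjoint windows. It is not a palindrome, as there is no center nearby. Hence exactly one of its ends gives a mark, which proves (T2). The exclusions also give (T1), because distinct marks do not lie in a single repeated stretch.

\paragraph{Poisson approximation.} There are $2N^2(1-O(L/N))$ pairs of darts satisfying the distance condition for a mark. Each is a mark with probability
\[
\sum_{K=2L}^{4L-1}\Big(1-\frac1q\Big)^2q^{-K}\,\frac{1-q^{-\lfloor K/2\rfloor}}2=\frac12\Big(1-\frac1q\Big)q^{-2L}\big(1-O(q^{-L})\big).
\]
The expected number of marks is thus $\lambda-o(1)$. Being a mark depends only on the letters within $3L$ of the two darts. Apply Theorem~\ref{th:agg}, with two pairs being neighbors when a dart of one is within $6L$ of a dart of the other. The first sum is $O(N^3Lq^{-4L})=o(1)$. The second is $o(1)$ by the estimate for pairs of coincidences.
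\end{proof}

\subsection{A random wiring model}\label{subsec:wiring}

Cutting the rings at the hubs and at the edges of $r$ marks leaves $k=2r+2$ paths. To record how they fit together, introduce $2k$ labeled \emph{ports}: two for each hub, and two \emph{rear} and two \emph{front} ports for each $i\in\{1,\dots,r\}$. An \emph{assembly} is a triple $(\Gamma,\ell,s)$, where
\begin{itemize}
\item $\Gamma$ is a perfect matching of the ports, whose $k$ pairs are called \emph{arcs};
\item $\ell$ assigns to the arcs positive integers with sum $N-2$;
\item the \emph{state} $s\in\{0,1\}^r$ selects, for each $i$, one of the two ways of linking its rear ports to its front ports.
\end{itemize}
Replace each arc $e$ by a path of $\ell_e$ nodes. Attach each end at a hub port to that hub, and join ends at linked ports by an edge. The result is a union of cycles on $N$ nodes. The pair $(\Gamma,\ell)$ is the \emph{skeleton}, and flipping $s_i$ corresponds to switching mark $i$.

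We call $(\Gamma,s)$ \emph{valid} if there are exactly two cycles, one through each hub. In that case $T=T(\Gamma,s)$ denotes the set of arcs on the cycle through $a$. The length of this cycle is the \emph{split} $1+\ell(T)$, where $\ell(T)=\sum_{e\in T}\ell_e$. An index $i$ is \emph{crossing} if its two links lie on different cycles, and $\chi(T)$ is the number of crossing indices.

Number the nodes of each cycle from its hub, leaving through the first port, and view each link as a dart from rear to front. A valid assembly of split $m$ is then the same as a state together with a list of $r$ ordered pairs of darts, placed on $2r$ distinct ring edges that avoid the hubs. There are $N-4$ such edges. So for each $2\le m\le N-2$ the number of these assemblies is
\begin{equation}\label{eq:count}
A_r=8^r(N-4)(N-5)\cdots(N-3-2r),
\end{equation}
independently of $m$.

Let $Q^r$ be the uniform law on valid assemblies and $Q^r_m$ the uniform law on those of split $m$. Let $Q_m$ be the mixture of the $Q_m^r$ over $r\sim\Poi(\lambda)$, conditioned on
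\begin{equation}\label{eq:k}
k\le(\lambda+1)\ln N .
\end{equation}
This event has probability $1-o(1)$ by Markov's inequality. Under \eqref{eq:range} it gives $k=N^{o(1)}$. A hat over a law denotes the induced law of the skeleton.

\begin{lemma}[Reduction to skeletons]\label{lem:reduce}
Assume \eqref{eq:range}, and consider only splits in $[\sqrt N,N-\sqrt N]$.
\begin{itemize}
\item[(a)] If the marks and their ports are numbered at random, the assembly of a randomly lettered $[m,n]$ has law within $o(1)$ of $Q_m$. The law of $\chi(T)$ is within $o(1)$ of $\Poi(2mn\lambda/N^2)$.
\item[(b)] For any nonempty sets $I,I'$ of splits, $\TV(P_I,P_{I'})\le\TV(\widehat Q_I,\widehat Q_{I'})+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
With probability $1-O(k^2/N)$, a list of $2r$ independent uniform darts occupies distinct edges that avoid the hubs. A uniform pair joins the two rings with probability $2mn/N^2$. So (a) follows from Lemma~\ref{lem:poisson}.

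Given typicality and the assembly, the lettering is uniform among the typical letterings with exactly the prescribed marks. View letterings as assignments of letters to the hubs and to the nodes of the arcs. By Lemma~\ref{lem:rewire}(b), neither this set of letterings nor their histograms depend on the valid state. Hence there is one Markov kernel from skeletons to histograms that sends every $\widehat Q_m$ to within $o(1)$ of $P_m$. Kernels do not increase total variation distance, which gives (b).
\end{proof}

Let $Z(\Gamma)$ be the number of valid states. Let $Y_x(\Gamma)$ be the number of distinct sets $T(\Gamma,s)$ with $s$ valid and $\chi(T)\le x$. The bound on $Z$ below is an instance of the planting argument of \cite{aco}.

\begin{lemma}[Counting reassemblies]\label{lem:count}
For all $\varepsilon>0$ and $x\ge0$,
\[
Q^r_m(Z\le\varepsilon2^r)\le4k^2\varepsilon,\qquad \E_{Q_m^r}Y_x\le4k^3\,2^x .
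\]
\end{lemma}
\begin{proof}
Let $U$ be the uniform law on the $(4r+3)!!$ matchings. Fix $s$. A valid $\Gamma$ orients the $2r$ links and arranges them in two sequences, one for each hub. For each value of $|T|\in\{1,\dots,k-1\}$, this can be done in $4^r(2r)!$ ways. Thus $|T|$ is uniform under $Q^r$, and
\[
U\big((\Gamma,s)\text{ is valid}\big)=\frac{4^r(2r+1)!}{(4r+3)!!}=\frac{(4r+2)!!}{2\,(4r+3)!!}\ge\frac1{4k}.
\]
Given $|T|$, the valid pair $(\Gamma,s)$ is uniform under both $Q^r$ and $Q^r_m$. Its probability under $Q_m^r$ is therefore at most $k$ times its probability under $Q^r$. It follows that
\begin{equation}\label{eq:density}
Q^r_m(\Gamma)\le4k^2\,2^{-r}Z(\Gamma)\,U(\Gamma)\le4k^2\,U(\Gamma),
\end{equation}
which proves the first bound.

The ports of a set $T(\Gamma,s)$ include both ports of $a$ and neither port of $b$. They include all four ports of some $j$ indices, one rear and one front port of $\chi$ indices, and nothing else. Put $u=2j+\chi$. Under $U$, a given set of $2u+2$ ports is a union of arcs with probability
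\[
\binom k{u+1}\Big/\binom{2k}{2u+2}\le\binom k{u+1}^{-1}\le\binom{2r}u^{-1}.
\]
Consequently,
\[
\E_UY_x\le\sum_{u=0}^{2r}\binom{2r}u^{-1}\sum_{\substack{2j+\chi=u\\ \chi\le x}}\frac{r!\;4^\chi}{j!\,\chi!\,(r-j-\chi)!}\le(2r+1)2^x .
\]
In the last step we used $4^\chi\le2^x2^\chi$ and compared coefficients of $z^u$ in $(1+2z+z^2)^r=(1+z)^{2r}$. Now apply \eqref{eq:density}.
\end{proof}

\subsection{What GNNs cannot decide: two impossibility theorems}\label{subsec:cannot}

We first show that the ring lengths are lost as soon as there are many repeats. The proof is a weighted switching argument, of the kind used for random regular graphs \cite{wormald}.

\begin{theorem}[Inability to estimate ring lengths]\label{th:size}
Fix $0<\gamma<1/3$. If $I$ and $I'$ are sets of at least $\gamma N$ integers in $[\gamma N,(1-\gamma)N]$, then
\[
\TV(P_I,P_{I'})\le C_\gamma\lambda^{-1/2}+o(1),
\]
where $C_\gamma$ depends only on $\gamma$.
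\end{theorem}
\begin{proof}
By \S\ref{subsec:task} we may assume \eqref{eq:range}. Implied constants may depend on $\gamma$. Fix $r\ge1$ satisfying \eqref{eq:k}. We compare $\widehat Q^r_I$ with a law that does not depend on $I$.

Call an assembly \emph{merged} if it forms a single cycle. Its \emph{offset} is the position of $b$ on that cycle, counted from $a$ through the first port. As in \eqref{eq:count}, there are $2A_r$ merged assemblies of each offset $y\in\{2,\dots,N-2\}$, the factor $2$ coming from the order of the ports of $b$. Let $R_y$ be the uniform law on them, and let $J$ be the set of integers in $[N/3,2N/3]$.

Write $\omega^i$ for the assembly $\omega$ with $s_i$ flipped. For $m\in I$ and $y\in J$, let
\[
\beta(m,y)=Q^r_m\big(\omega^i\text{ is merged with offset }y\big),
\]
which does not depend on $i$. Flipping a crossing index merges the rings. For any $1\le j\le m-2$ and $1\le j'\le n-2$, its darts can be placed so that the merged cycle visits $j$ nodes of the first ring and then $j'$ nodes of the second between $a$ and $b$. The equation $j+j'+1=y$ has $\min(m,n,y,N-y)-2\ge\gamma N-2$ solutions. The $i$th pair of darts is uniform among at most $4N^2$ possibilities, so $1/\beta(m,y)=O(N)$.

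Consider the pairs $(\omega,i)$ such that $\omega$ is valid with split $m\in I$ and $\omega^i$ is merged with offset $y\in J$. Give each of them the mass
\[
\frac1{A_r\,r\,|I|\,|J|\,\beta(m,y)} .
\]
The image of this measure under $(\omega,i)\mapsto\omega$ has a density $X=\frac1r\sum_i\xi_i$ with respect to $Q^r_I$. Here $\xi_i=1/(|J|\beta(m,y))$ if flipping $s_i$ gives a merged assembly of offset $y\in J$, and $\xi_i=0$ otherwise. Similarly, its image under $(\omega,i)\mapsto\omega^i$ has a density $X'=\frac1r\sum_i\xi_i'$ with respect to $R_J$. Here $\xi'_i=2/(|I|\beta(m,y))$ if flipping $s_i$ gives a valid assembly of split $m\in I$, and $\xi'_i=0$ otherwise.

Under $Q_m^r$, each $\xi_i$ has mean $1$. Flipping is an involution, so under $R_y$ it produces a valid assembly of split $m$ with probability $\beta(m,y)/2$. Hence each $\xi_i'$ has mean $1$ under $R_y$. For a fixed split or offset, the $i$th summand is $O(1)$ and depends only on the $i$th pair of darts. These pairs are within $O(r^2/N)$ of being independent, in total variation. Therefore
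\[
\E|X-1|+\E|X'-1|=O(r^{-1/2}+r^2/N).
\]
The two image measures induce the same measure on skeletons, so the same bound holds for $\TV(\widehat Q^r_I,\widehat R_J)$. It also holds with $I'$ in place of $I$. Thus $\TV(\widehat Q^r_I,\widehat Q^r_{I'})=O((r+1)^{-1/2})+o(1)$, which is trivially true for $r=0$ as well. Since $\E(\Poi(\lambda)+1)^{-1/2}\le\lambda^{-1/2}$, Lemma~\ref{lem:reduce}(b) completes the proof.
\end{proof}

Hiding a difference of a few nodes takes many more reassemblies, and we now use all the states at once.

\begin{theorem}[Inability to decide identity past the threshold]\label{th:cannot}
Let $S'=S+\sigma$. For all $q\ge2$ and $L\ge1$,
\[
\TV(P_S,P_{S'})\le1-p+o(1),\qquad\text{and hence}\qquad \err_w\ge\frac p2-o(1).
\]
\end{theorem}
\begin{proof}
The sets $S$ and $S'$ are disjoint, and every rating $g$ satisfies $\E_{P_S}(1-g)+\E_{P_{S'}}g\ge1-\TV(P_S,P_{S'})$. So it suffices to prove the first bound. By \S\ref{subsec:task} we may assume \eqref{eq:range}.

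Fix $r$ satisfying \eqref{eq:k}. Let $\pi_\Gamma(T)$ be the fraction of the valid states of $\Gamma$ that give the set $T$. By \eqref{eq:count}, the density of $\widehat Q^r_S$ with respect to $\widehat Q^r$ is
\[
\frac{N-3}\sigma\sum_T\pi_\Gamma(T)\,\one\{1+\ell(T)\in S\},
\]
and likewise for $S'$. Call $T$ \emph{light} if $0<\pi_\Gamma(T)\le\eta$ and \emph{heavy} if $\pi_\Gamma(T)>\eta$, where $\eta=\sigma/(Nk^3\ln N)$. Put
\[
\psi_T=\one\{1+\ell(T)\in S\}-\one\{1+\ell(T)\in S'\},\qquad F=\sum_{T\text{ light}}\pi_\Gamma(T)\psi_T .
\]
Separating heavy and light sets in the two densities gives
\begin{equation}\label{eq:split}
\TV(\widehat Q^r_S,\widehat Q^r_{S'})\le\tfrac12Q^r_S(T\text{ heavy})+\tfrac12Q^r_{S'}(T\text{ heavy})+\frac N\sigma\,\E_{Q^r}|F| .
\end{equation}

\paragraph{Light sets cancel.} Under $Q^r$, condition on $\Gamma$, so that $\ell$ is a uniform composition of $N-2$. Let $T,T'$ be light. If $|T\triangle T'|\le2$, Lemma~\ref{lem:comp} gives
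\[
|\E\psi_T\psi_{T'}|\le\E|\psi_T|=O(k\sigma/N).
\]
For each $T$ there are at most $k^2$ such sets $T'$.

Now let $|T\triangle T'|\ge3$. By symmetry we may assume $|T'\setminus T|\ge2$. Both sets contain the arcs at $a$, and neither contains an arc at $b$. There are two distinct arcs at $b$, since otherwise that single arc would form the ring of $b$ in every state, forcing $T=T'$. Choose $e\in T'\setminus T$ and an arc $f$ at $b$.

Moving $\sigma$ units from $\ell_f$ to $\ell_e$ is a bijection from $\{\ell_f>\sigma\}$ to $\{\ell_e>\sigma\}$. It fixes $\ell(T)$ and adds $\sigma$ to $\ell(T')$. The corresponding terms of $\E\psi_T\psi_{T'}$ cancel, leaving
\[
\E\psi_T\psi_{T'}=\E\big[\psi_T\one\{1+\ell(T')\in S,\ \ell_f\le\sigma\}\big]-\E\big[\psi_T\one\{1+\ell(T')\in S',\ \ell_e\le\sigma\}\big].
\]
The forms $\ell(T)$, $\ell(T')$ and the total sum are linearly independent, because $T\cap T'$, $T'\setminus T$ and $(T\cup T')^c$ are nonempty. Any combination of them has constant coefficients on each of the last two sets. These sets have at least two elements, so neither $\ell_e$ nor $\ell_f$ is such a combination. Lemma~\ref{lem:comp} with $j=3$ then gives $|\E\psi_T\psi_{T'}|=O(k^3\sigma^3/N^3)$. Summing over all pairs,
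\[
\frac{N^2}{\sigma^2}\,\E F^2=O\Big(\frac{k^3\eta N}\sigma+\frac{k^3\sigma}N\Big)=O\Big(\frac1{\ln N}+N^{-\delta+o(1)}\Big).
\]
So the last term of \eqref{eq:split} is $o(1)$, uniformly in $r$.

\paragraph{Heavy sets have few crossings.} The set $T$ determines the state at each crossing index, so $\pi_\Gamma(T)\le2^{r-\chi(T)}/Z$. By Lemma~\ref{lem:count}, outside an event of $Q^r_m$-probability at most $4/\ln N$, this is at most $2^{-\chi(T)}k^2\ln N$. In view of \eqref{eq:k}, $T$ is then light whenever
\[
\chi(T)\ge\tau+\Delta,\qquad \Delta=5\log_2(\lambda+1)+7\log_2\ln N .
\]
For $m\in S\cup S'$ we have $2mn\lambda/N^2=\lambda/2-o(1)$. Averaging \eqref{eq:split} over $r$ and using Lemma~\ref{lem:reduce} yields
\[
\TV(P_S,P_{S'})\le\Prob\big(\Poi(\lambda/2)<\tau+\Delta\big)+o(1).
\]
If $\lambda\le\ln^2N$, the right-hand side is $1-p+o(1)$ by \eqref{eq:smooth}. Otherwise $\tau+\Delta=o(\lambda)$, and it is $o(1)$ by Chebyshev's inequality.
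\end{proof}

\subsection{What GNNs can decide: identity up to the threshold}\label{subsec:can}

The classifier looks for a balanced graph that explains the histogram and has few repeats shared by its rings.

\begin{theorem}[GNNs can decide identity up to the threshold]\label{th:can}
For all $q\ge2$ and $L\ge1$ there is a $\{0,1\}$-valued function $\varphi$ of the histogram such that
\[
P_m(\varphi=1)\ge1-p-o(1)\ \text{ for }m\in S,\qquad P_m(\varphi=1)=o(1)\ \text{ for }m\notin S .
\]
Consequently, $\err_w\le p/(1+p)+o(1)$.
\end{theorem}
\begin{proof}
Given $\varphi$, assign the rating $1$ when $\varphi=1$ and $p/(1+p)$ otherwise. Its error is at most $p/(1+p)+o(1)$ for every $m$. By Lemma~\ref{lem:gnn}, Gconv-glob networks approximate this rating arbitrarily well. It remains to construct $\varphi$.

If $\lambda>\ln^2N$, then $p=1-o(1)$ and we take $\varphi=0$. If $L>\lceil2\log_2N\rceil$, we truncate the trees at that depth, and $p$ remains $o(1)$. So we may assume \eqref{eq:range} and $\lambda\le\ln^2N$. Put
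\[
x=\tau-16\log_2\ln N,\qquad N_0=N/\ln^3N .
\]
Let $\varphi(H)=1$ exactly when $H$ is the histogram of a typical lettered dicyclic graph whose ring lengths differ by at most $w$ and in which at most $x$ marks join the two rings.

\paragraph{The balanced case.} Let $m\in S$. The input graph is itself a witness if it is typical and $\chi(T)\le x$. By Lemmas~\ref{lem:poisson} and~\ref{lem:reduce}(a) and by \eqref{eq:smooth}, this has probability $1-p-o(1)$.

\paragraph{The unbalanced case with a short ring.} Let $m\notin S$ and $\min(m,n)<N_0$. A window on the longer ring has $2L$ distinct nodes, so
\begin{equation}\label{eq:short}
\Prob(\text{some coincidence joins the rings})\le4mn\,q^{-2L}\le8\lambda mn/N^2 .
\end{equation}
This is at most $8/\ln N$. Outside that event, Lemma~\ref{lem:rewire}(a) gives $\varphi=0$.

\paragraph{The unbalanced case with long rings.} Let $m\notin S$ and $m,n\ge N_0$. Suppose the input is typical, has assembly $(\Gamma,\ell,s)$, and is accepted. By Lemma~\ref{lem:rewire}(b) and the symmetry of $S$ about $N/2$, some valid state of $\Gamma$ gives a set $T'$ with
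\[
\chi(T')\le x,\qquad 1+\ell(T')\in S .
\]
By Lemma~\ref{lem:reduce}(a), it suffices to bound the probability of this event under $Q_m$.

Condition on $r$ and $(\Gamma,s)$, and let $T=T(\Gamma,s)$. The restrictions of $\ell$ to $T$ and $T^c$ are independent uniform compositions of $m-1$ and $n-1$. Since $m\notin S$, only candidates $T'\ne T$ matter. Such a set contains the arcs at $a$ and omits those at $b$. Hence it meets $T$ or $T^c$ in a nonempty proper subset. Condition on the other composition and apply Lemma~\ref{lem:comp} with $j=1$. This shows that $1+\ell(T')\in S$ with probability at most $2k\sigma/(N_0-1)$.

There are at most $Y_x(\Gamma)$ candidates, and $k\le2\ln^3N$ by \eqref{eq:k}. By Lemma~\ref{lem:count}, the probability that one of them succeeds is at most
\[
4k^3\,2^x\cdot\frac{2k\sigma}{N_0-1}=O\Big(\frac{k^4\ln^3N}{\ln^{16}N}\Big)=O\Big(\frac1{\ln N}\Big). \qedhere
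\]
\end{proof}

\begin{corollary}[The sharp threshold]\label{cor:threshold}
Let $N\to\infty$, with $q\ge2$ and $L\ge1$ allowed to depend on $N$.
\begin{itemize}
\item[(a)] $\TV(P_{N/2},P_{N/2+1})=\Prob\big(\Poi(\lambda/2)\le\log_2N\big)+o(1)$.
\item[(b)] Let $z=(\lambda/2-\tau)/\sqrt\tau$. Then $\err_w\to0$ if and only if $z\to-\infty$, and $\err_w\to1/2$ if and only if $z\to+\infty$.
\item[(c)] Fix $0<\varepsilon<1/2$. For fixed $q$, the least depth with $\err_0\le\varepsilon$ is
\[
\Big\lceil\frac12\log_q\frac{(1-1/q)N^2}{2\log_2N}+o(1)\Big\rceil .
\]
For fixed $L$, the least alphabet size with $\err_0\le\varepsilon$ is $(1+o(1))\big(N^2/(2\log_2N)\big)^{1/(2L)}$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $w=0$. Theorem~\ref{th:cannot} gives the upper bound, and the test $\varphi$ gives the lower bound. For (b), the two theorems give
\[
\frac p2-o(1)\le\err_w\le\frac p{1+p}+o(1).
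\]
By the central limit theorem and the monotonicity of $p$ in $\lambda$, we have $p\to0$ exactly when $z\to-\infty$, and $p\to1$ exactly when $z\to+\infty$. Part (c) follows from (b) by solving $\lambda=(2+o(1))\log_2N$ for $L$ or for $q$.
\end{proof}

\begin{corollary}[Identity without size]\label{cor:separation}
Suppose that $\lambda\to\infty$ and $\lambda\le(2-\varepsilon)\log_2N$ for a fixed $\varepsilon>0$. Then some Gconv-glob network with $L$ layers decides whether $m=n$ with worst-case error $o(1)$. Every such network has worst-case error at least $1/2-o(1)$ in separating $|m-n|\le0.01N$ from $|m-n|\ge0.9N$, and also in deciding whether the ring lengths are even.
\end{corollary}
\begin{proof}
The first claim follows from Corollary~\ref{cor:threshold}(b). For the second, apply Theorem~\ref{th:size} to the integers in $[0.495N,0.505N]$ and in $[0.04N,0.05N]$. For the third, apply it to the even and the odd integers in $[N/3,2N/3]$.
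\end{proof}

For fixed $q$, this regime covers $(\frac12-o(1))\log_q\log_2N$ consecutive depths. Its lower end has the right order, since \eqref{eq:short} and Lemma~\ref{lem:rewire}(a) show that both ring lengths can be recovered with probability at least $1-2\lambda-o(1)$.

\begin{remark}[Both letters and pooling are needed]\label{rem:both}
Suppose $m,n\ge2L+1$. Without letters, the tree of a node is determined by its distance to the hub of its ring, truncated at $L$. The histogram then depends only on $N$. With random letters, the joint law of the trees of the two hubs does not depend on $m$ and $n$. Hence, for $L\le N/4-1$, identity cannot be decided by a GNN on unlabeled graphs. Nor can it be decided, for any alphabet, by the Gconv-diff model of \cite{dbr}, which reads only the hub states. Gconv-diff was the stronger model in the dicyclic experiments of \cite{dbr}. With random letters, Gconv-glob needs exponentially fewer layers.
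\end{remark}

\section{Conclusions}\label{sec:conclusions}

On randomly lettered dicyclic graphs, the ring lengths disappear from the view of a GNN when $\lambda$ becomes large, whereas their equality stays visible until $\lambda$ reaches $2\log_2N$. A network can therefore succeed at this identity effect at a depth where it provably cannot measure the two parts being compared.

Our impossibility theorems hold for every width and every training procedure, with one draw of the letters per prediction. Our positive theorem, like the one for dicyclic graphs in \cite{dbr}, is an existence result. The network depends on $N$, we have not optimized its width, and we do not claim that gradient descent finds it. Whether training exhibits the same gap between identity and size is open. It would also be interesting to locate the threshold for nonuniform letters, for repeated draws, and for graphs with many rings.

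\end{document}
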